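# Nearly Associative, Non-Amplifying Bindings Are Close to Block Matrix Multiplication

Claude

*Autonomous unpublished manuscript*

**Abstract**

Holographic reduced representations bind two vectors into one of the same width by circular convolution. Decoding a nested structure with a composite cue relies on this operation being associative. This paper determines which other bilinear operations could serve if associativity is required only approximately, and only on random vectors. The one further assumption is that the operation does not amplify random vectors in any direction. Suppose the two bracketings of a product of three random vectors have expected dot product at least $1-\varepsilon$. Then, after the width is increased by a factor $1+O(\varepsilon)$, the operation agrees with block-diagonal multiplication of real, complex and quaternion matrices up to mean squared error $O(\varepsilon)$. At the original width the error is $O(\sqrt\varepsilon)$. The constants do not depend on the width, and both exponents are optimal.

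## I Introduction

A distributed representation of recursive structure needs a way to bind two vectors into something that can be bound again [10]. The outer product does this at the price of growing width [16]. Plate's holographic reduced representations (HRRs) keep the width fixed by using circular convolution [15]. Much of their convenience comes from associativity. A chain of roles can be multiplied into a single cue, and that cue retrieves a deeply nested filler in one step.

Convolution is also commutative, so it confuses the agent of an object with the object of an agent. Plate suggests two remedies [15, Section VIII.G]. Permuting the arguments removes commutativity but also destroys associativity. Matrix multiplication keeps associativity, and he leaves its interference properties open. Later proposals include elementwise products [6], products of matrix blocks [17], and bindings found by numerical optimization [11].

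It is natural to ask whether an essentially different associative binding has been overlooked. Classical structure theory [2] does not settle this, because a noisy memory has no need of exact identities. A law that holds with correlation 0.999 on random vectors would usually do. Such a law is a single inequality on $n^3$ coefficients. It supplies no identity vector and no involution, and it can fail completely on a subspace of dimension proportional to $n$.

In this paper I show that this freedom produces nothing new when the error is small. A bilinear binding that does not amplify random vectors, and is nearly associative on them, is close to block matrix multiplication in some orthonormal basis. The bounds are independent of the width and have the best possible exponents.

Bindings and earlier work are described in Section II. The main theorem, and an example showing that it is sharp, are in Section III. Consequences for associative memories are drawn in Section IV. The proof of the main theorem occupies Appendices A to D.

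## II Binding operations

### II.A Non-amplifying bindings

A *binding* is a bilinear map $\circ:\mathbb R^n\times\mathbb R^n\to\mathbb R^n$. As in [15], $a,b,c$ denote independent random vectors with independent $\mathrm N(0,1/n)$ elements. A binding is *non-amplifying* if, for every fixed $x$,

$$\mathrm E|x\circ b|^2\le|x|^2,\qquad \mathrm E|a\circ x|^2\le|x|^2,\qquad \mathrm E\langle x,a\circ b\rangle^2\le|x|^2/n. \tag{1}$$

It is *balanced* if all three are equalities. Balance says that decoding with the transposed operation is unbiased on either side, and that a trace has the same covariance as an item. Convolution and its permuted variants are balanced. So is any compression that sums the outer product, with arbitrary signs, over the symbol classes of a Latin square.

Three numbers describe a binding:

$$\begin{aligned}
\operatorname{assoc}(\circ)&=\mathrm E\langle (a\circ b)\circ c,\ a\circ(b\circ c)\rangle,\\
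\operatorname{comm}(\circ)&=\mathrm E\langle a\circ b,\ b\circ a\rangle,\\
\operatorname{noise}(\circ)&=\mathrm E|M_a^{\mathsf T}(a\circ b)-b|^2 .
\end{aligned}$$

Here $M_a$ is the matrix of $y\mapsto a\circ y$. For convolution, $M_a^{\mathsf T}$ is correlation with $a$. Under (1), $\operatorname{assoc}(\circ)\le1$. For a balanced binding, $1-\operatorname{assoc}(\circ)$ is half the mean squared difference between the two bracketings.

The *tensor* of a binding is $T(x,y)=(x\circ y)/\sqrt n$, regarded as a linear map on $\mathbb R^n\otimes\mathbb R^n$. Throughout, $\|\cdot\|$ is the Frobenius norm, and $\lesssim$ means "at most an absolute constant times". Two bindings differ in mean square by $\|T-T'\|^2/n$. Condition (1) gives, for linear maps $A,A'$,

$$\|AT\|\le\|A\|,\qquad \|T(A\otimes A')\|\le\min\big(\|A\|\,\|A'\|_{\rm op},\ \|A\|_{\rm op}\|A'\|\big). \tag{2}$$

### II.B Block bindings

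Split $\mathbb R^m$ into orthogonal subspaces. Identify each one isometrically with a space $M_k(\mathbb F)$ of $k\times k$ matrices, where $\mathbb F$ is $\mathbb R$, $\mathbb C$ or the quaternions $\mathbb H$, of real dimension $f=1,2,4$. Both $k$ and $\mathbb F$ may vary between blocks. The *block binding* $\star$ has tensor $\mu(x,y)=xy/\sqrt{fk}$ within each block, and products between different blocks are zero.

Block bindings are balanced and exactly associative. The Fourier transform shows that circular convolution is one of them, with real and complex blocks of size one.

| Block | comm | noise |
|---|---|---|
| $M_k(\mathbb R)$ | $1/k^2$ | $1+1/k$ |
| $M_k(\mathbb C)$ | $1/k^2$ | $1$ |
| $M_k(\mathbb H)$ | $1/(4k^2)$ | $1-1/(2k)$ |

Table 1: Values for a single block. For a general block binding they are averaged, weighting each block by its dimension.

To derive the table, let $L_j$ be the matrix of $y\mapsto T(e_j,y)$. For a balanced binding the Gaussian moment formulas give

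$$\operatorname{comm}=\frac1n\sum_{j,k}\langle T(e_j,e_k),T(e_k,e_j)\rangle,\qquad \operatorname{noise}=1+\frac1n\sum_{j,k}\langle L_j^{\mathsf T}L_k,L_k^{\mathsf T}L_j\rangle. \tag{3}$$

Both sums add over blocks and factor over $M_k(\mathbb F)=M_k(\mathbb R)\otimes\mathbb F$. It remains to evaluate them on matrix units and on the standard basis of $\mathbb F$.

### II.C Earlier work on approximate algebras

Exactly associative products with a compatible inner product are well understood [2]. The commutative ones correspond to orthogonally decomposable tensors [5].

Kitaev [13] proves that a finite-dimensional approximate $C^*$-algebra is close to a true one, with a linear bound independent of dimension. He assumes a unit, an involution and a $C^*$-type norm, and his approximate laws hold for *every* input. The hypothesis here is an average, and Theorem 2 shows that a linear bound at fixed dimension is then false. Gowers and Long [8] study partly associative multiplication tables, in which products of basis elements are again basis elements.

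Gowers and Hatami [7] correct approximate representations of a *given* group by slightly increasing the dimension. Becker and Lubotzky [3] show that such an increase can be necessary, by removing one dimension from an exact structure. I use the same device in Section III.B.

The closest work in method is Kun's decomposition of graphs into expanders [14], and the theorem of Alekseev, Liu and Thom that a spectral gap makes commutants in matrix ultraproducts internal [1]. The strategy of choosing a smallest almost invariant set and improving it is Kun's, and the improvement of almost invariant projections appears in [1]. Those results are qualitative. Here the losses must be linear in $\varepsilon$, and the pieces must be assembled into the product itself. No theorem from these papers is assumed below.

## III The structure of nearly associative bindings

### III.A The main theorem

**Theorem 1.** *There is an absolute constant $C$ with the following property. Let $\circ$ be a non-amplifying binding on $\mathbb R^n$ with $\operatorname{assoc}(\circ)\ge1-\varepsilon$, where $\varepsilon>0$.*

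*(a) There are a width $m$ with $n\le m\le(1+C\varepsilon)n$, a block binding $\star$ on $\mathbb R^m$, and a linear isometry $\varphi:\mathbb R^n\to\mathbb R^m$, such that*
$$\mathrm E\,|\varphi(a\circ b)-\varphi(a)\star\varphi(b)|^2\le C\varepsilon .$$

*(b) There is a block binding $\star$ on $\mathbb R^n$ such that*
$$\mathrm E\,|a\circ b-a\star b|^2\le C\min\big(\sqrt\varepsilon,\ \varepsilon+n^{-1/2}\big).$$

Part (a) has a converse. If a balanced binding has such an approximation with error $\delta$ and $m\le2n$, then (2) and the triangle inequality give $1-\operatorname{assoc}(\circ)\lesssim\delta$. Thus the linear rate cannot be improved.

### III.B Why the square root is needed at fixed width

**Theorem 2.** *For $d\ge2$ and $n=d^2-1$ there is a non-amplifying binding on $\mathbb R^n$ with $1-\operatorname{assoc}(\circ)\lesssim1/n$, whose mean squared distance from every block binding on $\mathbb R^n$ is at least $1/d-2/n$.*

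*Proof.* Take a hyperplane in $M_d(\mathbb R)$, with orthogonal projector $P$, and put $T(x,y)=P(xy)/\sqrt d$ on it. This is non-amplifying, and $\|T\|^2\ge d^2-3$.

Each bracketing of the triple product comes from the triple product of $M_d(\mathbb R)$ by inserting $P$ at the intermediate product, and then at the three inputs and the output. Each insertion subtracts an orthogonal component of squared norm at most one. So the two resulting tensors have squared norms at least $d^2-5$ and are at distance at most 10. Their inner product is at least $n-54$, which proves the first claim.

Now let $\mu$ be the tensor of any block binding on the hyperplane. Its complexification is an orthogonal sum of algebras $M_k(\mathbb C)$ with product $xy/\sqrt k$. Since $\sum k^2<d^2$, every $k$ is at most $d-1$. Let $G_{rs}\in M_d(\mathbb C)$ be the orthonormal matrix units of one summand. The block matrix $G=(G_{rs})$ has $\|G\|=k$. The contribution of this summand to $\langle\mu,T\rangle$ has modulus

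$$\frac{\big|\sum_{r,s,t}\langle G_{rt},G_{rs}G_{st}\rangle\big|}{\sqrt{kd}}=\frac{|\langle G,G^2\rangle|}{\sqrt{kd}}\le k^2\sqrt{k/d}.$$

Hence $\langle\mu,T\rangle\le n\sqrt{1-1/d}$, and $\|T-\mu\|^2\ge n/d-2$. ∎

### III.C How the blocks are found

In a matrix algebra, the matrices supported on one column form a smallest subspace invariant under left multiplication. The proof looks for approximate columns. Repeatedly splitting the space would accumulate error over about $\log n$ levels, so a different route is needed.

Multiplying an almost invariant subspace on the left by random vectors improves its invariance, because right multiplications almost commute with left ones (Appendix A). This allows the space to be covered by subspaces that cannot be split, at total cost $O(\varepsilon n)$ (Appendix B). Each such subspace, of dimension $d$, gives an approximate $d\times d$ representation. Equivalent subspaces together carry weight close to $d^2$, so one representative from each class gives almost orthonormal coordinates (Appendix C). Complex conjugation then sorts the blocks into real, complex and quaternion types (Appendix D).

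## IV Consequences for associative memories

### IV.A Bindings that are also nearly commutative

**Corollary 3.** *If $\circ$ is non-amplifying and both $\operatorname{assoc}(\circ)$ and $\operatorname{comm}(\circ)$ are at least $1-\varepsilon$, then $\circ$ is within mean squared error $O(\varepsilon)$ of a block binding on $\mathbb R^n$ whose blocks are all $\mathbb R$ or $\mathbb C$.*

The proof is in Appendix D. In this sense the frequency-domain form of HRRs is forced, up to a rotation and the proportion of real frequencies.

### IV.B The noise in decoding

**Corollary 4.** *If $\circ$ is balanced and $\operatorname{assoc}(\circ)\ge1-\varepsilon$, then*
$$\operatorname{noise}(\circ)\ge\tfrac12-O(\sqrt\varepsilon),\qquad (\operatorname{noise}(\circ)-1)^2\le\operatorname{comm}(\circ)+O(\sqrt\varepsilon).$$

*Proof.* For block bindings both inequalities hold without error terms, by Table 1 and convexity. We may assume $\varepsilon\le1$. By Theorem 1(a) and (2), the tensor $\varphi T(\varphi^{\mathsf T}\otimes\varphi^{\mathsf T})$ is within $O(\sqrt{\varepsilon n})$ of $\mu$. Each sum in (3) is an inner product of two tensors of norm at most $\sqrt m$. By (2), these move by $O(\sqrt{\varepsilon n})$ when $T$ is replaced by $\mu$. ∎

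A balanced, nearly associative binding that fully distinguishes the order of its arguments therefore has nearly the same decoding noise as convolution. The octonion binding of Hiratani and Sompolinsky has noise $1/4$ [11]. Any balanced binding that does as well must violate associativity by a fixed amount, however wide the vectors are.

### IV.C Checking a binding

The difference $g=(a\circ b)\circ c-a\circ(b\circ c)$ is linear in each of three Gaussian vectors, so $\mathrm E|g|^4\le27(\mathrm E|g|^2)^2$. A constant number of random triples thus estimates $\mathrm E|g|^2$ within a factor of two, with probability 0.99. For a balanced binding this bounds its distance from block matrix multiplication, without knowledge of the blocks or the basis.

## V Discussion

Theorem 1 has three limitations. Its constant is large, and it says nothing when the two bracketings are only weakly correlated. The results of Gowers and Long [8] suggest that this regime is more delicate. The proof also gives no efficient procedure for finding the basis. Finally, closeness is measured on random vectors, and it need not hold on special ones.

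Some normalization such as (1) is necessary. Without it, one could multiply associatively and with a large gain on half of the coordinates, and behave arbitrarily on the rest, while keeping $\operatorname{assoc}(\circ)\ge1$.

## VI Conclusion

Plate named two associative bindings of fixed width, convolution and matrix multiplication. Among non-amplifying bilinear operations, their common generalization accounts for everything that is nearly associative on random vectors. Up to a small error, the remaining choices are a basis, the sizes of the blocks, and the scalars in each block.

## Appendix A. Almost invariant subspaces

Write $|A|=(A^*A)^{1/2}$. For Hermitian $Y$, write $Y_+$ for the positive part and $1[Y>s]$ for a spectral projector. I use the following standard facts [4].

- For Hermitian matrices, $\|g(Y)-g(Y')\|\le\operatorname{Lip}(g)\|Y-Y'\|$.
- For arbitrary matrices, $\||A|-|A'|\|\le\sqrt2\|A-A'\|$.
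- The ordered lists of singular values of $A$ and $A'$ are at Euclidean distance at most $\|A-A'\|$.

Also, since $\|Y_+\|$ is the distance from $Y$ to the negative semidefinite cone,

$$\|(Y-D)_+\|\le\|Y_+-D\|\quad\text{for Hermitian }Y,D. \tag{4}$$

### A.1 Energy

Extend $T$ bilinearly to $H=\mathbb C^n$. Put $L_xy=R_yx=T(x,y)$, $L_j=L_{e_j}$ and $R_k=R_{e_k}$. Condition (1) says

$$\sum L_j^*L_j\le I,\qquad\sum R_k^*R_k\le I,\qquad\sum L_jL_j^*=\sum R_kR_k^*\le I. \tag{5}$$

In particular $\|L_x\|\le|x|$ and $\|R_y\|\le|y|$.

A subspace of $H$, given by an isometry $\iota:\mathbb C^d\to H$, carries the operators $\ell(x)=\iota^*L_x\iota$. A *module* is a formal direct sum of such subspaces. On any module let $X$ range over the $2n$ Hermitian operators $(\ell(e_j)+\ell(e_j)^*)/2$ and $(\ell(e_j)-\ell(e_j)^*)/2i$. Then $\sum X^2\le I$. The *energy* of a linear map $A$ between modules is

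$$\mathcal E(A)=\sum_X\|XA-AX\|^2=\tfrac12\sum_j\big(\|\ell(e_j)A-A\ell(e_j)\|^2+\|\ell(e_j)^*A-A\ell(e_j)^*\|^2\big).$$

It is a positive semidefinite quadratic form, additive over the blocks of $A$, with $\mathcal E(A^*)=\mathcal E(A)\le4\|A\|^2$. Products are estimated by the *product rule* $[X,AB]=[X,A]B+A[X,B]$. If $p=\iota\iota^*$, then $\mathcal E(p)=2\mathcal E(\iota)$.

**Lemma 1.**

*(i) For Hermitian $Y$, $\mathcal E(g(Y))\le\operatorname{Lip}(g)^2\mathcal E(Y)$. The same holds when a function with $g(0)=0$ is applied to the singular values of any map. Also $\mathcal E(|A|)+\mathcal E(|A^*|)\le2\mathcal E(A)$.*

*(ii) For $Y\ge0$, $\int_0^\infty\mathcal E(1[Y>s])\,2s\,ds\le2\|Y\|\sqrt{\mathcal E(Y)}$.*

*(iii) Let $Y$ be Hermitian, let $N(s)=\operatorname{rank}1[Y>s]$, and let $0<\kappa\le1$. For some $s\in(\frac14,\frac12)$,*
$$\mathcal E(1[Y>s])+\kappa N(s)\le\kappa N(\tfrac14)+64\,\mathcal E(Y)/\kappa.$$

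*Proof.* In an eigenbasis of $Y$, with eigenvalues $y_r$, put $\omega_{rs}=\sum_X|X_{rs}|^2$. These weights are symmetric, have row sums at most one, and satisfy $\mathcal E(g(Y))=\sum\omega_{rs}(g(y_r)-g(y_s))^2$. This proves the first claim of (i). The others follow by applying it to $\left(\begin{smallmatrix}0&A\\A^*&0\end{smallmatrix}\right)$.

The integral in (ii) equals $\sum\omega_{rs}|y_r^2-y_s^2|$, and Cauchy–Schwarz gives the bound. This is the usual Cheeger argument, as in [9].

For (iii), let $\psi(s)=\frac12-s$ on $(\frac14,\frac12)$ and $\psi=0$ elsewhere. If $y<y'$, then $\int_y^{y'}\psi\le(y'-y)(\psi(y')+y'-y)$. Therefore
$$\int\psi(s)\,\mathcal E(1[Y>s])\,ds\le(1+1/\kappa)\mathcal E(Y)+\frac\kappa2\sum_r\psi(y_r)^2 .$$
The last term equals $\kappa\int\psi(s)(N(\frac14)-N(s))\,ds$, and $\int\psi=1/32$. ∎

### A.2 Improving a subspace

Let $\Phi(Y)=\sum L_jYL_j^*$. Expanding the energy gives
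$$0\le\mathcal E(Y)\le2\|Y\|^2-2\operatorname{Re}\langle Y,\Phi(Y)\rangle .$$
The hypothesis of Theorem 1 says $\sum_k\langle R_k,\Phi(R_k)\rangle\ge(1-\varepsilon)n$. Hence $\sum\mathcal E(R_k)\le2\varepsilon n$ and $\|T\|^2\ge(1-\varepsilon)n$.

Let $W$ be the sum of five real positive semidefinite matrices:
$$I-\sum L_j^*L_j,\qquad I-\sum L_jL_j^*,\qquad I-\sum R_k^*R_k,\qquad\sum_{X,k}[X,R_k]^*[X,R_k],$$
and the matrix of the form $y\mapsto\mathcal E(R_y)$. Then $\operatorname{tr}W\le7\varepsilon n$. For a projector $t$ on $H$, define
$$\operatorname{cost}(t)=\mathcal E(t)+\operatorname{tr}(tW).$$

**Lemma 2.** *For every projector $t$,*
$$\mathcal E(\Phi(t)^{1/2})\le2\operatorname{tr}(tW),\qquad\|\Phi(t)^{1/2}-t\|^2\le\operatorname{cost}(t).$$

*Proof.* We have $\Phi(yy^*)=R_yR_y^*$. So $\Phi(t)=AA^*$, where $A$ is the row of blocks $R_y$, with $y$ running over an orthonormal basis of the range of $t$. Since $\mathcal E(A)\le\operatorname{tr}(tW)$, Lemma 1(i) gives the first bound.

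By (5), $\Phi(t)\le I$ and $\operatorname{tr}\Phi(t)\le\operatorname{tr}t$. Hence
$$\|\Phi(t)^{1/2}-t\|^2\le2\operatorname{tr}t-2\operatorname{tr}(t\Phi(t))=\mathcal E(t)+2\operatorname{tr}\big(t(I-\textstyle\sum X^2)\big)\le\operatorname{cost}(t).\qquad∎$$

### A.3 Removing overlaps in sequence

**Lemma 3.** *Let $F_0,\dots,F_N$ be operators on $H$ and let $\theta>0$. Put $V_k=\theta I+\sum_{l\le k}F_lF_l^*$, with $V_{-1}=\theta I$. Define $A_k\ge0$ by*
$$A_k^2=\theta(V_{k-1}^{-1}-V_k^{-1})\quad(k\le N),\qquad A_{N+1}^2=\theta V_N^{-1}.$$
*Then $\sum A_k^2=I$ and $\sum\mathcal E(A_k)\le(8/\theta)\sum\mathcal E(F_k)$. For $k\le N$,*
$$\operatorname{rank}A_k\le\operatorname{rank}F_k,\qquad\operatorname{tr}(A_k^2V_{k-1})\le\theta\operatorname{rank}F_k .$$

*Proof.* The sum of squares telescopes. The last two claims follow from $A_k^2=\theta V_{k-1}^{-1}F_kF_k^*V_k^{-1}$ and $F_k^*V_k^{-1}F_k\le I$.

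For the energy bound, define $M:H^{N+1}\to H\oplus H^{N+1}$ by $Mv=(\sum F_kv_k,\sqrt\theta\,v)$. Then $M^*M\ge\theta I$ and $\mathcal E(M)=\sum\mathcal E(F_k)$. Block Gram–Schmidt gives a block upper triangular $Q$ such that $MQ$ is an isometry, and $\|Q\|_{\rm op}^2\le1/\theta$.

Let $Q_k$ be block column $k$ of $Q$, and let $q_k$ project onto the range of $MQ_k$. Put $P_k=q_0+\dots+q_k$ and $q_{N+1}=I-P_N$. Since $X$ acts block-diagonally, $MXQ_k$ has range inside that of $P_k$. Thus
$$(I-P_k)XMQ_k=(I-P_k)[X,M]Q_k .$$
It follows that
$$\sum_k\mathcal E(q_k)=4\sum_X\sum_{k\le N}\|(I-P_k)Xq_k\|^2\le4\mathcal E(M)/\theta .$$
Let $J$ include $H$ as the first summand, so $\mathcal E(J)=0$. The formula for the projector onto a column space gives $J^*P_kJ=I-\theta V_k^{-1}$. Hence $A_k=|q_kJ|$, and Lemma 1(i) completes the proof. ∎

## Appendix B. Covering the space by expanders

Call a subspace of dimension $d\ge1$ an *expander* if, in its own module, every projector $u$ of rank at most $d/2$ has $\mathcal E(u)\ge\kappa\operatorname{rank}u$. The absolute constant $\kappa$ is fixed in the next lemma. Put $W'=W+\Phi^*(W)$, so that $\operatorname{tr}W'\le14\varepsilon n$.

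### B.1 Finding one expander

**Lemma 4.** *There are absolute constants $\kappa,\eta_0>0$ with the following property. Let $Z$ be a projector of rank $z\ge1$ with $\mathcal E(Z)\le\eta_0z$ and $ZW'Z\le\eta Z$, where $0<\eta\le\eta_0$. Then some expander has a projector $t$ with*
$$\operatorname{tr}(tZ)\ge\tfrac12\operatorname{rank}t,\qquad\operatorname{cost}(t)\lesssim\eta\operatorname{rank}t .$$

*Proof.* Put $\gamma=1/1000$ and $\Lambda=200/\gamma$. We shall choose $\kappa\le1/\Lambda$ in Step 3, and set $\eta_0=\kappa^2/512$.

*Step 1: a subspace either splits or yields an expander.* Let $p\le Z$ be a projector of rank $r\ge1$ with $\mathcal E(p)\le\gamma r$. Put
$$A=\Phi(p)^{1/2},\qquad F=(2A-I)_+,\qquad E=1[A>\tfrac12].$$
Lemma 2 gives $\mathcal E(A)\le2\eta r$ and $\|A-p\|^2\le2\gamma r$. The projector $E$ is a nearest projector to $A$. Also $\|E-F\|\le2\|E-A\|$ and $E\le4\Phi(p)$. Therefore

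$$\mathcal E(F)\le8\eta r,\qquad\operatorname{tr}(EW)\le4\eta r,\qquad\|F-p\|^2,\ \|E-p\|^2,\ \|E-F\|^2\le8\gamma r. \tag{6}$$

In particular $\operatorname{rank}E\le(1+8\gamma)r$.

Call a projector *admissible* if it lies under $E$ and has rank at least $r/3$. Let $t$ minimize $\mathcal E(t)+\kappa\operatorname{rank}t$ among admissible projectors. The matrix $F$ has at least $(1-32\gamma)r$ eigenvalues above $\frac12$. So Lemma 1(iii), applied to $F$, gives an admissible competitor, and shows that $\mathcal E(t)\le3\kappa r$. Hence $\operatorname{cost}(t)\le\gamma r$.

Suppose first that $\operatorname{rank}t>2r/3$. If $u\le t$ has at most half the rank of $t$, then $t-u$ is admissible. Hence
$$\kappa\operatorname{rank}u\le\mathcal E(t-u)-\mathcal E(t)\le2\sum_X\|(t-u)Xu\|^2 .$$
The right side is the energy of $u$ in the module of $t$, so the range of $t$ is an expander.

To bound its cost, put $A'=F\Phi(t)^{1/2}$ and $Y=|A'^*|$. Then $Y$ is supported under $E$. By (6), Lemmas 1(i) and 2, and the product rule, $\mathcal E(Y)\le64\eta r$. The singular values of $A'$ are at most those of $\Phi(t)^{1/2}$, so at most $\operatorname{rank}t+16\operatorname{cost}(t)$ of them exceed $\frac14$. Also
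$$\|A'-t\|^2\le\big(\sqrt{\operatorname{cost}(t)}+\|F-E\|\big)^2\le15\gamma r,$$
so at least $r/3$ of them exceed $\frac12$. Lemma 1(iii), applied to $Y$, again gives an admissible competitor. Minimality yields
$$\mathcal E(t)\le16\kappa\operatorname{cost}(t)+4096\,\eta r/\kappa .$$
Since $\operatorname{tr}(tW)\le4\eta r$ and $16\kappa\le\frac12$, we get $\operatorname{cost}(t)\lesssim\eta r/\kappa$. Finally $\operatorname{tr}(t(I-Z))\le\|E-p\|^2\le\frac12\operatorname{rank}t$. So $t$ satisfies the lemma.

Suppose instead that $\operatorname{rank}t\le2r/3$. Then say that $p$ *splits*, and put $F'=t$ and $F''=(E-t)F$. Both have rank less than $r$, and $\mathcal E(F')+\mathcal E(F'')\le10\kappa r$. Since $F=tF+F''$, the matrix $D=F'F'^*+F''F''^*$ satisfies

$$F^2/2\le D\le E. \tag{7}$$

Assume from now on that every such $p$ splits. We derive a contradiction.

*Step 2: exhaustion from the smallest rank.* Start with $S_0=\Lambda(I-Z)$. At step $i$ put $G_i=1[S_{i-1}\le10]$. Among nonzero projectors $q\le G_i$ with $\mathcal E(q)\le(\gamma/10)\operatorname{rank}q$, choose one of least rank $r_i$. Stop if there is none.

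We have $q(I-Z)q\le(\gamma/20)q$. So the projector $p$ onto $Z(\operatorname{range}q)$ has rank $r_i$ and satisfies $\|p-q\|^2\le\gamma r_i/10$. It follows that $\mathcal E(p)\le\gamma r_i$. Split $p$ as in Step 1, and put $S_i=S_{i-1}+D$.

By (6), $\|F-q\|\le0.1\sqrt{r_i}$. By (7), $\operatorname{tr}(G_iD)\ge0.4r_i$ and $\|D\|^2\le2r_i$. Since $(20I-S_{i-1})_+\ge10G_i$, inequality (4) shows that $\|(20I-S_i)_+\|^2$ falls by at least $4r_i$ at step $i$. It starts at $400z$. Thus the process stops, and $\sum r_i\le100z$.

*Step 3: the contradiction.* Suppose $Y$ is an operator of rank less than $r_i$. Every nonzero projector $1[|(G_iY)^*|>s]$, with $s>0$, lies under $G_i$ and has rank less than $r_i$. Its energy therefore exceeds $\gamma/10$ times its rank. Lemma 1 gives $\|G_iY\|^2\le800\gamma^{-2}\mathcal E(G_iY)$, and so

$$\|Y\|^2\le C_0\big(\mathcal E(Y)+\|(I-G_i)Y\|^2\big), \tag{8}$$

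where $C_0$ depends only on $\gamma$. At the stopping step, (8) holds without any restriction on rank.

Apply Lemma 3 to $F_0=\sqrt\Lambda(I-Z)$, followed by the operators $F',F''$ of each step in order. Their total energy is at most $1001\kappa z$. Put $Y_k=A_kZ$. Then $Y_0=0$, $\sum\|Y_k\|^2=z$, and
$$\sum\mathcal E(Y_k)\le2\sum\mathcal E(A_k)+2\mathcal E(Z)\le(16016\,\kappa/\theta+2\kappa)z .$$

If $F_k$ comes from step $i$, then $\operatorname{rank}Y_k<r_i$ and $I-G_i\le V_{k-1}$. Hence $\|(I-G_i)Y_k\|^2\le\theta r_i$. At the stopping step $i$, we have $\|(I-G_i)Y_{N+1}\|^2\le\theta z$. Summing (8) gives
$$z\le C_0(16016\,\kappa/\theta+2\kappa+201\theta)z .$$
This is false for $\theta=1/(1000C_0)$ and a sufficiently small absolute $\kappa$. ∎

Theorem 1 is trivial when $\varepsilon>\eta_0$, since two non-amplifying bindings differ in mean square by at most 4. Assume $\varepsilon\le\eta_0$ from now on.

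### B.2 A cover of linear cost

**Lemma 5.** *There are finitely many expanders, with projectors $p_i$ and weights $w_i>0$, such that $S=\sum w_ip_i$ satisfies*
$$\|(I-S)_+\|^2\lesssim\varepsilon n,\qquad\sum w_i\operatorname{cost}(p_i)\lesssim\varepsilon n .$$

*Proof.* For a given weighted family, put $Y=(I-S)_+$, $\Delta=\|Y\|^2$ and $\Gamma=\sum w_i\operatorname{cost}(p_i)$. Let $h(\lambda)=\sum\min(v/\lambda,1)^2$, summed over the eigenvalues $v$ of $W'$.

Suppose that $\lambda\le\eta_0$ and $\Delta>K_0\max(\Gamma,h(\lambda))$, where $K_0$ is a large absolute constant. I claim that an expander can be added so that $\Delta$ falls by at least $\Delta/(8n)$, while $\Gamma$ rises by $O(\lambda)$ times the fall.

We have $S=AA^*$ for the row $A=(\sqrt{w_i}\,\iota_i)$, so Lemma 1(i) gives $\mathcal E(Y)\le4\Gamma$. Let $Z_s=1[Y>s]$, and let $N_s$ count the eigenvalues of $W'$ above $\lambda s$. With $s_0^2=\Delta/(2n)$, Lemma 1(ii) gives
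$$\int_0^1\big(2\mathcal E(Z_s)+9N_s\big)\,2s\,ds\le8\sqrt{\Delta\Gamma}+9h(\lambda)<\frac{\eta_0\Delta}2\le\eta_0\int_{s_0}^1\operatorname{rank}(Z_s)\,2s\,ds .$$
So some $s\in[s_0,1]$ has $2\mathcal E(Z_s)+9N_s<\eta_0\operatorname{rank}Z_s$.

Let $Z$ project onto the intersection of the ranges of $Z_s$ and $1[W'\le\lambda s]$. Then $\operatorname{rank}(Z_s-Z)\le N_s$. Hence $Z\ne0$ and
$$\mathcal E(Z)\le2\mathcal E(Z_s)+8N_s\le\eta_0\operatorname{rank}Z .$$
Lemma 4, with $\eta=\lambda s$, gives an expander $t$ of some rank $d$, with $\operatorname{tr}(tY)\ge sd/2$ and $\operatorname{cost}(t)\lesssim\lambda sd$. Add it with weight $s/2$. By (4), $\Delta$ falls by at least $s^2d/4$, while $\Gamma$ rises by $O(\lambda s^2d)$. This proves the claim.

Begin with the empty family. For $\lambda=\varepsilon,2\varepsilon,4\varepsilon,\dots\le\eta_0$ in turn, add expanders while $\Delta>K_0h(\lambda)$. Stop altogether if $\Delta\le K_0\Gamma+\varepsilon n$. By the claim, the process is finite. The first stage starts with $\Delta=n$, and each later one starts with $\Delta\le K_0h(\lambda/2)$. Hence
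$$\Gamma\lesssim\varepsilon n+\sum_\lambda\lambda h(\lambda/2)\lesssim\varepsilon n+\operatorname{tr}W'\lesssim\varepsilon n .$$
The middle step sums two geometric series for each eigenvalue of $W'$. At the end, either $\Delta\le K_0\Gamma+\varepsilon n$, or $\Delta\le K_0h(\eta_0/2)\lesssim\operatorname{tr}W'$. ∎

## Appendix C. From expanders to matrix blocks

Add to the family of Lemma 5 a conjugate copy $\bar i$ of each index $i$, with $\iota_{\bar i}=\overline{\iota_i}$ and the same weight. Since $T$ and $W$ are real, the conclusions of the lemma still hold. Everything below respects this symmetry. Write $H_i$, $d_i$ and $\ell_i$ for the module, dimension and operators of expander $i$.

Replace each singular value $s$ of the row $(\sqrt{w_i}\,\iota_i)$ by $\min(\sqrt2s,1)$. This gives a row $B=(B_i)$ of maps $B_i:H_i\to H$ with

$$BB^*=\min(2S,I),\qquad\operatorname{tr}(I-BB^*)\lesssim\varepsilon n,\qquad\mathcal E(B)\lesssim\varepsilon n. \tag{9}$$

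Put $\nu_i=\|B_i\|^2$, so that $0<\nu_i\le2w_id_i$, and regard $\nu$ as a measure on the indices. Put $u_i=B_i/\sqrt{\nu_i}$ and
$$\alpha_i=\operatorname{cost}(p_i)/d_i+\mathcal E(u_i)+\operatorname{tr}(u_i^*Wu_i).$$
Then $\sum\nu_i\alpha_i\lesssim\varepsilon n$.

### C.1 Comparing expanders

Every operator $Y$ on an expander satisfies

$$\|Y-(\operatorname{tr}Y/d_i)I\|^2\le8\kappa^{-2}\mathcal E(Y). \tag{10}$$

For Hermitian $Y$, subtract a median eigenvalue and apply Lemma 1(i) and (ii) to the positive and negative parts. For general $Y$, add the bounds for its Hermitian and anti-Hermitian parts.

Let $A$ be a map of norm one from $H_i$ to any module, with polar decomposition $A=U|A|$. Applying (10) to $|A|$ gives

$$\big\||A|-d_i^{-1/2}I\big\|^2\lesssim\mathcal E(A),\qquad\|A-d_i^{-1/2}U\|^2\lesssim\mathcal E(A),\qquad1-\frac{\operatorname{rank}U}{d_i}\lesssim\mathcal E(A). \tag{11}$$

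Let $\rho_{ij}$ be the least energy of a map of norm one from $H_i$ to $H_j$. Put $D_{ij}=\rho_{ij}+\alpha_i+\alpha_j$, which is symmetric in $i$ and $j$. Define
$$\pi_i(x)=\sqrt{d_i}\,\ell_i(x),\qquad\tau_i=|\pi_i|/d_i,\qquad\sigma_i=\big|\,x\mapsto L_xu_i\,\big| .$$
Here $\pi_i$ is a linear map from $H$ to $M_{d_i}(\mathbb C)$, and $\tau_i,\sigma_i$ are positive semidefinite operators on $H$. By (5), $\|\tau_i\|\le1$ and $\sum\nu_j\sigma_j^2\le I$.

**Lemma 6.** *For an absolute constant $K\ge1$ and all $i,j,k$,*
$$D_{ik}\le K(D_{ij}+D_{jk}),\qquad1-\|\sigma_j\|^2+\|\sigma_j-\tau_i\|^2\le KD_{ij}.$$

*Proof.* Let $U_1,U_2$ be the polar parts of minimizers for $\rho_{ij},\rho_{jk}$, and put $\rho=\rho_{ij}+\rho_{jk}$. Apply (11) on $H_j$ to the adjoint of the first minimizer and to the second. This gives $\mathcal E(U_2U_1)\lesssim\rho d_j$ and
$$\|U_2U_1\|^2\ge\operatorname{rank}U_1+\operatorname{rank}U_2-d_j\ge(1-O(\rho))d_j .$$
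Since $\rho_{ik}\le4$ in any case, $\rho_{ik}\lesssim\rho$. This proves the first inequality.

Next let $A$ be a map of norm one from $H_i$ to a module with operators $\ell$. The maps $x\mapsto\ell(x)A$ and $x\mapsto A\ell_i(x)$ are at squared distance at most $2\mathcal E(A)$. The second has the same absolute value as $x\mapsto|A|\ell_i(x)$. By (11) and (5), that absolute value is within squared distance $O(\mathcal E(A))$ of $\tau_i$.

Taking $A=u_i$ gives $\|\sigma_i-\tau_i\|^2\lesssim\alpha_i$. If the target is $H_j$, the first map has the same absolute value as $x\mapsto\ell_j(x)|A^*|$, which is similarly close to $\tau_j$. Thus $\|\tau_i-\tau_j\|^2\lesssim\rho_{ij}$. Finally, $1-\|\sigma_j\|^2\le\operatorname{tr}(u_j^*Wu_j)\le\alpha_j$. ∎

### C.2 The weight of a class

Let $\mathcal N(i)=\{j:D_{ij}\le1/(2K)\}$.

**Lemma 7.** *There are numbers $\beta_i=\beta_{\bar i}\ge\alpha_i$, with $\sum\nu_i\beta_i\lesssim\varepsilon n$, such that*
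$$\big|\nu(\mathcal N(i))-d_i^2\big|+\sum_{j\in\mathcal N(i)}\nu_jD_{ij}\lesssim\beta_id_i^2 .$$

*Proof.* Define $J_i:\mathbb C^n\otimes H_i\to H$ by $J_i(y\otimes v)=R_yu_iv$, treating the domain as $n$ copies of the module $H_i$. Put
$$\beta_i=\alpha_i+\operatorname{tr}\big(J_i^*(I-BB^*)J_i\big)+\sum_jD_{ij}\|B_j^*J_i\|^2 .$$
By (5), $\|J_i\|\le1$ and $\sum\nu_iJ_iJ_i^*\le I$. So all terms of $\sum\nu_i\beta_i$ except those involving $\rho_{ij}$ total $O(\varepsilon n)$. The product rule bounds the remaining terms:
$$\sum_{i,j,k}\rho_{ij}\|B_j^*R_kB_i\|^2\le\sum_k\mathcal E(B^*R_kB)\le6\mathcal E(B)+3\sum_k\mathcal E(R_k)\lesssim\varepsilon n .$$

*An upper bound.* The projector $P$ onto the range of $\tau_i$ has rank at most $d_i^2$. Lemma 6 gives $\|P\sigma_j\|^2\ge1-KD_{ij}$. Since $\sum\nu_j\sigma_j^2\le I$,

$$\sum_{j\in\mathcal N(i)}\nu_j(1-KD_{ij})\le d_i^2. \tag{12}$$

*A lower bound.* Define $J$ like $J_i$, but with $u_i$ replaced by $d_i^{-1/2}U$, where $U$ is the polar part of $u_i$. By (11), the product rule and the definition of $W$,
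$$\|J-J_i\|^2\lesssim\alpha_i,\qquad\mathcal E(J)\lesssim\alpha_i,\qquad0\le1-\|J\|^2\lesssim\alpha_i .$$
Let $s\otimes I$ be the orthogonal projection of $|J|$ onto operators of that form. Thus $s\ge0$ is the partial trace of $|J|$ divided by $d_i$. Applying (10) to each block gives $\||J|-s\otimes I\|^2\lesssim\alpha_i$. For a unit vector $y$, summing over an orthonormal basis of $H_i$,
$$\langle y,sy\rangle\le\frac1{d_i}\sum_v|J(y\otimes v)|\le\frac{\|R_yU\|}{d_i}\le\frac1{d_i}.$$
Write $J=U'|J|$ and put $J'=U'(s\otimes I)$. Then $\|J'\|_{\rm op}\le1/d_i$ and $\|J'-J_i\|^2\lesssim\alpha_i$. Also
$$\|J'\|\ge\langle J',J\rangle=\|s\otimes I\|^2\ge1-O(\alpha_i).$$

Let $M=\sum_j(1-2KD_{ij})_+B_jB_j^*$, so that $0\le M\le I$. The definition of $\beta_i$ gives $\|(I-M)^{1/2}J_i\|^2\lesssim\beta_i$. The same bound then holds for $J'$. Therefore

$$\sum_{j\in\mathcal N(i)}\nu_j(1-2KD_{ij})=\operatorname{tr}M\ge d_i^2\|M^{1/2}J'\|^2\ge(1-O(\beta_i))d_i^2. \tag{13}$$

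Subtracting (13) from (12) bounds $\sum_{j\in\mathcal N(i)}\nu_jD_{ij}$. Substituting back bounds $\nu(\mathcal N(i))$ on both sides. ∎

### C.3 Choosing one expander from each class

Put $r=1/(4K^2)$ and $\mathcal N'(i)=\{j:D_{ij}\le r/(2K)\}$. Call $i$ *good* if $\beta_i\le\beta_*$, where $\beta_*$ is a small absolute constant. The other indices have total weight $O(\varepsilon n)$.

Examine the good indices in increasing order of $\beta_i$. Make $i$ a *center* if $D_{ii'}>r$ whenever $i'$ is an existing center or the conjugate of one. When $i$ is made a center and $D_{i\bar i}>r$, make $\bar i$ a center as well. Let $\mathcal I$ be the set of centers.

By Lemma 6, the sets $\mathcal N'(i)$, for $i\in\mathcal I$, are disjoint. Also, each good $j$ lies in $\mathcal N(i)$ for some center $i$ with $\beta_i\le\beta_j$.

Put $\Sigma=\sum_{\mathcal I}\beta_id_i^2$ and $\mathcal O=\bigcup_{\mathcal I}(\mathcal N(i)\setminus\mathcal N'(i))$. Lemma 7 gives $\nu(\mathcal O)\lesssim\Sigma$ and
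$$\big|\nu(\mathcal N'(i))-d_i^2\big|\lesssim\beta_id_i^2 .$$
In particular $\nu(\mathcal N'(i))\ge d_i^2/2$ for centers, if $\beta_*$ is small.

Suppose $i$ is a center, $j\in\mathcal N'(i)$ and $\beta_j<\beta_i$. Then $j$ lies in $\mathcal N(i')$ for a different center $i'$, so $j\in\mathcal O$. Consequently
$$\Sigma/2\le\sum_{\mathcal I}\beta_i\,\nu(\mathcal N'(i))\le\sum_j\nu_j\beta_j+\beta_*\nu(\mathcal O).$$
For small $\beta_*$ this gives

$$\sum_{i\in\mathcal I}\beta_id_i^2\lesssim\varepsilon n. \tag{14}$$

Hence the sets $\mathcal N'(i)$ together have weight $n-O(\varepsilon n)$, and $\sum_{\mathcal I}d_i^2\le n+O(\varepsilon n)$.

Let $\pi=(\pi_i)_{i\in\mathcal I}$ map $H$ into $\mathcal M=\bigoplus_{\mathcal I}M_{d_i}(\mathbb C)$. Give $\mathcal M$ the product $\mu(x,y)=(x_iy_i/\sqrt{d_i})_i$. I claim that

$$\|I-|\pi|\|^2\lesssim\varepsilon n,\qquad\|\pi T-\mu(\pi\otimes\pi)\|^2\lesssim\varepsilon n. \tag{15}$$

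For the first bound, consider $\Theta x=(\sqrt{\nu_j}\,\sigma_jx)$, with $j$ ranging over the sets $\mathcal N'(i)$. This is a contraction with $\|\Theta\|^2\ge n-O(\varepsilon n)$, so $\|I-|\Theta|\|^2\lesssim\varepsilon n$. Replacing each $\sigma_j$ by the corresponding $\tau_i$ moves $\Theta$ by squared distance $O(\varepsilon n)$, by Lemmas 6 and 7 and (14). The resulting map has the same absolute value as $(\nu(\mathcal N'(i))^{1/2}\pi_i/d_i)_i$. That map is within squared distance $\sum_{\mathcal I}|\nu(\mathcal N'(i))-d_i^2|\lesssim\varepsilon n$ of $\pi$.

For the second bound, write
$$\ell_i(T(e_j,e_k))-\ell_i(e_j)\ell_i(e_k)=\iota_i^*(L_{T(e_j,e_k)}-L_jL_k)\iota_i+\iota_i^*L_j(I-p_i)L_k\iota_i .$$
We have $(L_{T(e_j,e_k)}-L_jL_k)v=[R_v,L_j]e_k$. So the squared norms of the first terms sum, over $j$ and $k$, to at most $2\operatorname{tr}(p_iW)$. Those of the second terms sum to at most $\mathcal E(p_i)$. Block $i$ therefore contributes $O(\alpha_id_i^2)$ to (15), and (14) proves the claim.

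## Appendix D. Real blocks and the final width

### D.1 Proof of Theorem 1(a)

We show that $\pi$ maps $\mathbb R^n$ almost into a real subalgebra $\mathcal A$ of $\mathcal M$. The argument is an approximate form of the Frobenius–Schur classification.

If $i$ and $\bar i$ are both centers, then $\pi_{\bar i}(x)=\overline{\pi_i(x)}$ for real $x$. Include in $\mathcal A$ the pairs $(y,\bar y)$, which form a complex block.

Any other center $i$ has $D_{i\bar i}\le r$, so $\mathcal N'(\bar i)\subseteq\mathcal N(i)$. Average the inequality $D_{i\bar i}\le K(D_{ij}+D_{\bar ij})$ over $j\in\mathcal N'(\bar i)$. Lemma 7 then gives $\rho_{i\bar i}\lesssim\beta_i$.

Write $d=d_i$ and $l_j=\ell_i(e_j)$. A map $Y:H_{\bar i}\to H_i$ has energy
$$\tfrac12\sum_j\big(\|l_jY-Y\overline{l_j}\|^2+\|l_j^*Y-Yl_j^{\mathsf T}\|^2\big).$$
This is unchanged by transposing $Y$. So some minimizer of norm one has $Y^{\mathsf T}=\pm Y$.

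A change of orthonormal basis in $H_i$ acts on $Y$ by unitary congruence. By the normal forms for complex symmetric and skew-symmetric matrices [12, Section 4.4], we may assume $Y=\Omega|Y|$. In the symmetric case $\Omega=I$. In the skew case $\Omega$ is a direct sum of blocks $\left(\begin{smallmatrix}0&1\\-1&0\end{smallmatrix}\right)$, together with one zero if $d$ is odd.

By (11), $\mathcal E(\Omega)\lesssim\beta_id$. In the odd skew case (11) also gives $1\lesssim\beta_id$. With $\vartheta(y)=\Omega\bar y\Omega^{\mathsf T}$, it follows that
$$\sum_j\|\pi_i(e_j)-\vartheta(\pi_i(e_j))\|^2\lesssim\beta_id^2 .$$
The fixed points of $\vartheta$ form $M_d(\mathbb R)$, or $M_{\lfloor d/2\rfloor}(\mathbb H)$ in its usual complex form. Include them in $\mathcal A$. The map $\vartheta$ is a contraction with $\vartheta^3=\vartheta$. So $(\vartheta y+\vartheta^2y)/2$ is a fixed point within $\frac32\|y-\vartheta y\|$ of $y$.

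By (14), the restriction of $\pi$ to $\mathbb R^n$ is now within squared distance $O(\varepsilon n)$ of a real-linear map into $\mathcal A$. By (15), the $n$ singular values of that map satisfy $\sum(1-s_k)^2\lesssim\varepsilon n$. If $\dim\mathcal A<n$, adjoin copies of $\mathbb R$ until equality holds, extending $\pi$ by zero. Then $m=\dim\mathcal A$ lies between $n$ and $n+O(\varepsilon n)$. Polar decomposition gives an isometry $\varphi:\mathbb R^n\to\mathcal A$ with $\|\varphi-\pi\|^2\lesssim\varepsilon n$.

Now use
$$\mu(\pi\otimes\pi)-\mu(\varphi\otimes\varphi)=\mu((\pi-\varphi)\otimes\pi)+\mu(\varphi\otimes(\pi-\varphi)).$$
The first term has norm at most $\|\pi-\varphi\|$, because $\sum_k\ell_i(e_k)\ell_i(e_k)^*\le I$. The second has norm $O(\|\pi-\varphi\|)$, as in (2). With (15), this gives

$$\|\varphi T-\mu(\varphi\otimes\varphi)\|^2\lesssim\varepsilon n. \tag{16}$$

With the norm inherited from $\mathcal M$, the product $\mu$ on $\mathcal A$ has exactly the scaling of Section II.B, except in odd skew blocks. There $\sqrt d$ must be replaced by $\sqrt{d-1}$. This changes the tensor by squared norm at most $1\lesssim\beta_id^2$, so (16) persists. Finally, passing from tensors to bindings introduces a factor $\sqrt{m/n}=1+O(\varepsilon)$. ∎

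### D.2 Proofs of Theorem 1(b) and Corollary 3

Suppose each block of $\mathcal A$ is shrunk from size $k$ to a corner of size $k'\ge0$, leaving a subalgebra $\mathcal A'$ of dimension $m'\le n$. Restoring the scaling of Section II.B changes its tensor by squared norm
$$\sum fk'^2\big(1-\sqrt{k'/k}\big)^2\le m-m' .$$
Projecting $\varphi$ onto $\mathcal A'$ moves it by squared distance at most $m-m'$. The result is a contraction of squared norm at least $n-(m-m')$. It is therefore within squared distance $m-m'$ of an orthogonal map onto $\mathcal A'\oplus\mathbb R^{n-m'}$. By (2) and (16), we obtain a block binding on $\mathbb R^n$ with mean squared error

$$O\big(\varepsilon+(m-m')/n\big). \tag{17}$$

For Theorem 1(b), there is nothing to do if $m=n$. Otherwise $1\le m-n\lesssim\varepsilon n$, so $n^{-1/2}\lesssim\sqrt\varepsilon$. Remove one row and column from a block at a time until the dimension is at most $n$. Each removal loses at most $4\sqrt m$ dimensions. So $m-m'\lesssim\varepsilon n+\sqrt n$, and (17) gives both bounds. ∎

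For Corollary 3, the extra hypothesis says that exchanging the arguments moves $T$ by squared distance at most $2\varepsilon n$. By (16) and (2), the exchange moves $\mu$ by squared distance $O(\varepsilon n)$. By Table 1, each block other than $\mathbb R$ or $\mathbb C$ contributes at least $\frac32$ times its dimension to this quantity. Those blocks therefore have total dimension $O(\varepsilon n)$, and we delete them.

If the dimension still exceeds $n$, then $1\lesssim\varepsilon n$. Delete further blocks, each of dimension at most two, until it does not. In either case $m-m'\lesssim\varepsilon n$, and (17) applies. ∎
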